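# The Minimax Cost of an Unknown Smooth Link in a Longitudinal Model with Discrete Covariates and a Monotone Time-Varying Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Sun and Zhou (2013) estimate time-varying coefficients from longitudinal data at the rate $n^{-2/5}$ when the link function is known. This paper determines how far that rate survives an unknown link in a model whose covariates are all discrete. A binary covariate has a constant effect. A dose with at least three equally spaced levels has an effect that stays near a value $b$ and drifts monotonically at a speed of order $\kappa$. The baseline is increasing and rises by at least four times the constant effect. The coefficients have two bounded derivatives and the link has $s$.

For $s\ge15$, the pointwise minimax rate, with $b$ ranging over an interval, is exactly $n^{-2/5}+\min\{1,\kappa^{-2}n^{-1/2}\}$. The known-link rate is therefore attainable if and only if $\kappa\gtrsim n^{-1/20}$. We also find the local rate at each $b$, within a factor $\log^2n$. For $3\le s\le14$, both results hold outside an intermediate range of $\kappa$. For every $s\ge3$, uniformly consistent estimation is possible if and only if $n^{1/4}\kappa\to\infty$, although the drift can be detected as soon as $n^{1/2}\kappa\to\infty$. One estimator attains all the upper bounds without knowing $b$ or $\kappa$ and without a model for the sampling times.

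**Key Words:** Contraction on average; Cumulative residuals; Minimax lower bound; Small divisors; Time-varying effects; Unknown link function; Weak identification.

## 1 Introduction

Let $Y_i(t)$, $i=1,\ldots,n$, be response processes recorded at irregular visits. Sun, Sun and Zhou (2013), hereafter SSZ, studied marginal models in which a known transformation of the mean is linear in the covariates, with some coefficients constant and others depending on time. Their application has the form

$$
g\big[E\{Y_i(t)\mid X_i(t),Z_i(t)\}\big]=\gamma_1(t)+\gamma_2(t)X_i(t)+\beta Z_i(t),\tag{1}
$$

with discrete $X_i$ and $Z_i$. They estimate $\gamma=(\gamma_1,\gamma_2)^T$ at the rate $n^{-2/5}$ and test whether $\gamma_2$ is constant. The visit process need not be modelled, but $g$ must be specified. We ask whether $g$ can be left unspecified as well.

With continuous covariates, an unknown link need not slow estimation. Horowitz (2001) studied additive models with an unknown link. Horowitz and Mammen (2007) proved that the known-link rate is attainable there when the covariates have a joint density bounded away from zero and at least two components are nonconstant. Zhang, Li and Xia (2015) developed estimators for varying coefficients with an unspecified link.

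In (1), time is the only continuous variable. The data describe finitely many mean curves, and the link must be recovered from functional equations among them. For constant effects it is classical that periodic changes of scale obstruct uniqueness and that incommensurable effects restore it. See Levine (1970), and Tedesco (2026) for a recent identification argument of this kind. Johnstone and Raimondo (2004) showed how Diophantine approximation enters minimax rates in a linear problem with a known operator. These results do not cover a time-varying effect, for which the relevant operator is unknown and is not translation invariant.

This paper makes two contributions. The first is a lower bound that quantifies how much information about the link a drifting effect carries. In the worst case, a drift of size $\kappa$ yields a signal of size only $\kappa^2$. The second is an estimator that attains the bound under the conditions summarized in the abstract. For slow drift, its analysis compares three successive passes of the baseline through one period of the constant effect. For fast drift, it uses a random walk that contracts on average because the effect changes with time. Contraction on average is an old device; see Doeblin and Fortet (1937) and Diaconis and Freedman (1999).

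Section 2 defines the parameter classes and the estimator. Section 3 states the bounds and a testing result. Section 4 discusses examples and limitations. The sampling conditions and the proofs are in the Appendix.

## 2 Minimum distance estimation approach

### 2.1 Preliminaries

Time runs over $[0,1]$. Let $Z_i(t)\in\{0,1\}$ and $X_i(t)\in\mathcal X$, where $\mathcal X$ is a finite set of consecutive integers containing $-1,0,1$. Put $m=\max_{x\in\mathcal X}|x|$. The process $N_i$ counts the visits of subject $i$, and $N_{ia}$ counts those made while the covariates are in the cell $a=(x,z)$. Condition A in the Appendix requires bounded responses and noninformative visits with positive rates. It allows arbitrary within-subject correlation and visits that depend on earlier visits.

An unknown link needs a scale and an origin. We take $\beta=1$ and $g(0)=0$, after shifting the response so that $0$ is a value of the baseline mean. With $\varphi=g^{-1}$, the mean in cell $a$ is

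$$
\mu_a(t)=\varphi\{f_a(t)\},\qquad f_a(t)=\gamma_1(t)+x\gamma_2(t)+z.\tag{2}
$$

Fix an integer $s\ge3$ and a constant $L\ge\max\{10,2|\mathcal X|\}$. Let $\Theta$ be the set of $\theta=(\varphi,\gamma_1,\gamma_2)$ such that:

1. $\varphi\in C^s(\mathbb R)$, $\varphi(0)=0$, $\varphi'\ge1/L$, and $|\varphi^{(j)}|\le L$ for $1\le j\le s$.
2. $\gamma_1\in C^2$, $1/L\le\gamma_1'\le L$, $|\gamma_1''|\le L$, $\gamma_1(0)\le0\le\gamma_1(1)$, and $\gamma_1(1)-\gamma_1(0)\ge4$.
3. $\gamma_2\in C^2$, $|\gamma_2|\le2$, $|\gamma_2'|\le1/(2mL)$, and $|\gamma_2''|\le L$.

For $|b|\le1$ and $0\le\kappa\le1/(2mL^2)$, let $\Theta(b,\kappa)$ be the subset of $\Theta$ on which

$$
|\gamma_2-b|\le L\kappa,\qquad \kappa/L\le|\gamma_2'|\le L\kappa,\qquad|\gamma_2''|\le L\kappa.\tag{3}
$$

Both $b$ and $\kappa$ may depend on $n$. Put $\Theta(\kappa)=\bigcup_{|b|\le1}\Theta(b,\kappa)$, so that $\Theta(0)$ is the hypothesis of a constant effect.

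For local statements, let $\Theta_n(b,\kappa)$ consist of all $\theta\in\Theta$ whose mean curves are uniformly within $n^{-1/2}$ of those of some member of $\Theta(b,\kappa)$. For example, $\Theta_n(b,0)$ describes an effect that looks constant at the resolution of the data but is not known to be constant.

### 2.2 Estimation procedures

Let $\lambda(h)=\{h\log(e/h)\}^{1/2}$ and $\lambda_n(h)=\lambda\{(h\vee n^{-1/2})\wedge1\}$. For a complex measure $\nu$ on a bounded interval, define

$$
\|\nu\|_n=\sup_I\frac{|\nu(I)|}{\lambda_n(|I|)},
$$

where $I$ ranges over subintervals. A function $F$ is identified with the measure $F(t)\,dt$. The residual measures and the fitting criterion are

$$
R_a^\theta(dt)=\frac1n\sum_{i=1}^n\{Y_i(t)-\mu_a^\theta(t)\}\,dN_{ia}(t),\qquad
Q(\theta)=\max_a\sup_{k\in\mathbb Z}\frac{\|e^{-2\pi\mathrm ik\gamma_1}R_a^\theta\|_n}{\log(e+|k|)}.\tag{4}
$$

This criterion uses cumulative residuals, as in Lin, Wei and Ying (1993), with a multiscale normalization in the spirit of Dümbgen and Spokoiny (2001). The oscillating factors target periodic distortions of the link.

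Choose $\tilde\theta=(\tilde\varphi,\tilde\gamma_1,\tilde\gamma_2)\in\Theta$ with $Q(\tilde\theta)\le\inf_\Theta Q+n^{-1/2}$. Searching a countable subset, dense for uniform convergence of $\gamma_1$ and the mean curves, gives a measurable choice. The estimated link is $\tilde g=\tilde\varphi^{-1}$.

Fix $t_0\in(0,1)$. Let $\hat\mu_a(t_0)$ be the local linear least squares estimate from the visits in cell $a$ with $|t-t_0|\le n^{-1/5}$. Set

$$
\hat\gamma_1(t_0)=\tilde g\{\hat\mu_{0,0}(t_0)\},\qquad
\hat\gamma_2(t_0)=\tilde g\{\hat\mu_{1,0}(t_0)\}-\tilde g\{\hat\mu_{0,0}(t_0)\}.\tag{5}
$$

The oracle estimator $\hat\gamma^{\rm or}(t_0)$ is given by (5) with $g$ in place of $\tilde g$.

## 3 Statistical inference with an unknown link

### 3.1 Lower bounds

Write $\langle y\rangle$ for the distance from $y$ to the nearest integer, and interpret negative powers of zero as infinity. Define

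$$
D_k=\langle kb\rangle+k\kappa,\qquad
\omega_n(b,\kappa)=\max_{k\ge1}\ \min\{k^{-s},\,n^{-1/2}D_k^{-2}\},\tag{6}
$$

and

$$
r_n(\kappa)=n^{-2/5}+\min\{1,\kappa^{-2}n^{-1/2}\}.
$$

To interpret (6), consider a sinusoidal distortion of the link at frequency $k$. Smoothness limits its amplitude to order $k^{-s}$. The coefficient $\gamma_1$ absorbs its value and $\gamma_2$ absorbs its first-order dependence on the dose. Only a fraction of order $D_k^2$ remains visible in the means.

Below, a supremum over a parameter class includes all corresponding laws that satisfy Condition A. Infima are over all estimators.

**Theorem 1.** *Let $s\ge3$.*

*(a) There is $c>0$ such that, for all $n$, $b$ and $\kappa$,*

$$
\inf_{\check\gamma}\sup_{\Theta_n(b,\kappa)}P\Big[|\check\gamma-\gamma(t_0)|\ge c\{n^{-2/5}+\omega_n(b,\kappa)\}\Big]\ge\frac14.
$$

*(b) For each rational $b\in[-1,1]$ there is $c_b>0$ such that, for all $n$ and $\kappa$,*

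$$
\inf_{\check\gamma}\sup_{\Theta(b,\kappa)}P\big\{|\check\gamma-\gamma(t_0)|\ge c_b\,r_n(\kappa)\big\}\ge\frac14.
$$

The proof uses only real analytic links and a known sampling distribution. By part (b), the obstruction is present even when the dose effect is far from zero.

### 3.2 Asymptotic properties of the estimator

Let

$$
\mathcal E_n=\max_a\sup_t|\tilde g\{\mu_a(t)\}-g\{\mu_a(t)\}|,\qquad\zeta_n=(\log n/n)^{s/(2s+1)}.
$$

Since $s\ge3$, we have $\zeta_n=o(n^{-2/5})$.

**Theorem 2.** *Let $s\ge3$ and suppose Condition A is satisfied. The following statements hold uniformly in $b$, $\kappa$ and $\theta\in\Theta_n(b,\kappa)$.*

*(a) The error in the link satisfies*

$$
\mathcal E_n=O_P\left[\zeta_n+\min\left\{1,\ \frac{n^{-1/2}+\kappa^s}{\kappa^2},\ \Big(\frac{\log^4n}{n\kappa^5}\Big)^{s/(2s+1)}\right\}\right].
$$

*(b) If $\kappa\le n^{-1/(2s)}$, then also $\mathcal E_n=O_P\{\zeta_n+\omega_n(b,\kappa)\log^2n\}$.*

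*(c) We have $\hat\gamma^{\rm or}(t_0)-\gamma(t_0)=O_P(n^{-2/5})$. With probability tending to one, $|\hat\gamma(t_0)-\hat\gamma^{\rm or}(t_0)|\le3\mathcal E_n$.*

Together, the two theorems give the minimax rates, understood in probability.

**Corollary 1.** *Suppose Condition A is satisfied. For (a)–(c), assume either that $s\ge15$, or that $3\le s\le14$ and*

$$
\kappa\notin\big(n^{-1/(2s)},\,n^{-\vartheta}\big)\quad\text{for a fixed }0<\vartheta<\frac{s-2}{25s}.\tag{7}
$$

*(a) The minimax rate for $\gamma(t_0)$ over $\Theta(\kappa)$ is $r_n(\kappa)$, and (5) attains it.*

*(b) Over $\Theta_n(b,\kappa)$, the minimax rate is at least $n^{-2/5}+\omega_n(b,\kappa)$, and (5) attains $n^{-2/5}+\omega_n(b,\kappa)\log^2n$.*

*(c) If $n^{1/20}\kappa\to\infty$, then $\hat\gamma(t_0)-\hat\gamma^{\rm or}(t_0)=o_P(n^{-2/5})$ uniformly over $\Theta(\kappa)$.*

*(d) For every $s\ge3$, and without (7), a uniformly consistent estimator of $\gamma(t_0)$ over $\Theta(\kappa)$ exists if and only if $n\kappa^4\to\infty$.*

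In particular, for fixed $\kappa>0$, three derivatives of the link suffice to reproduce the oracle estimator to first order. No arithmetic condition on $b$ is needed.

### 3.3 Hypothesis testing of a time-varying effect

Detecting a drift is much easier than using it to recover the link. Define

$$
S_n=n^{1/2}\inf_{\theta\in\Theta(0)}Q(\theta).
$$

**Theorem 3.** *Let $s\ge3$ and suppose Condition A is satisfied. Then $S_n=O_P(1)$ uniformly over $\Theta(0)$. If $n^{1/2}\kappa\to\infty$, then $S_n\to\infty$ in probability, uniformly over $\Theta(\kappa)$.*

Thus, for $n^{-1/2}\ll\kappa\lesssim n^{-1/4}$, the data reveal that the effect varies with time under every link in the class. Yet the coefficients cannot be estimated uniformly consistently.

## 4 Examples and remarks

**The most favourable values of $b$.** For every $b$,

$$
\omega_n(b,\kappa)\ge\tfrac14\min\{n^{-s/(2s+4)},\ \kappa^{-1}n^{-1/2}\}.\tag{8}
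$$

To see this, put $J=\min\{n^{1/(2s+4)},\kappa^{-1/2}\}$. Dirichlet's theorem gives $k\le J$ with $\langle kb\rangle\le1/J$. Then $D_k\le2/J$, and (8) follows.

If $b$ is badly approximable, then $D_k\ge c/k+k\kappa\ge2(c\kappa)^{1/2}$, so (8) gives the exact order. The gain from drift is then linear in $\kappa$, whereas it is quadratic at a rational $b$. At $\kappa=0$ and for $3\le s\le7$, the known-link rate is unattainable over $\Theta_n(b,0)$ for every $b$.

**Two dose levels are not enough.** In the HIV analysis of SSZ, $X$ is binary. Let $H$ be an increasing diffeomorphism with $H(0)=0$ and $H(u+1)=H(u)+1$. The parameter

$$
\big(\varphi\circ H^{-1},\ H(\gamma_1),\ H(\gamma_1+\gamma_2)-H(\gamma_1)\big)
$$

produces the same four mean curves as $(\varphi,\gamma_1,\gamma_2)$. In that design, the mean model does not identify an unspecified link, however strongly $\gamma_2$ varies.

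**What is not settled.** We have not determined the rate for $3\le s\le14$ in the range excluded by (7), or for links with only two derivatives. The factor $\log^2n$ in Corollary 1(b) and the constant 4 in the definition of $\Theta$ are not claimed to be sharp. Minimizing (4) is a nonconvex problem, and we make no computational claim.

## 5 Appendix

**Condition A.** The subjects are independent and identically distributed. For each cell $a$,

$$
E\{dN_{ia}(t)\}=\alpha_a(t)\,dt,\qquad E\{Y_i(t)\,dN_{ia}(t)\}=\mu_a(t)\alpha_a(t)\,dt,
$$

where $1/L\le\alpha_a\le L$ and $\alpha_a$ has total variation at most $L$. For every interval $I$,

$$
E\{e^{N_i(1)/L}N_i(I)\}\le L|I|.
$$

Finally, $|Y_i|\le B$, where the constant $B$ is at least twice the supremum of $|\mu_a(t)|$ over $\Theta$.

The two moment identities follow from the noninformative sampling and censoring assumptions of SSZ. For large enough $L$, the exponential moment bound holds for any visit process with bounded intensity, by comparison with a Poisson process.

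Constants $c,C$ do not depend on $n$, $b$, $\kappa$ or the parameters unless stated otherwise. In the upper bounds, $n$ is sufficiently large. We use three properties of $\|\cdot\|_n$.

**(N1)** If $w$ has bounded variation, then $\|w\nu\|_n\le C\{\|w\|_\infty+\operatorname{TV}(w)\}\|\nu\|_n$. Indeed, split $w$ into monotone parts and integrate over their level sets, which are intervals.

**(N2)** If $f$ is a bijection of bounded intervals with $c\le f'\le C$ and $|f''|\le C$, then $\|F\circ f\|_n\asymp\|F\|_n$. This follows by substitution, using (N1) and $\lambda_n(Ch)\le C^{1/2}\lambda_n(h)$ for $C\ge1$.

**(N3)** On an interval of length at least one, for $n^{-1/2}\le h\le1$,

$$
\|F\|_\infty\le C_j\big\{\|F\|_n(\log n/h)^{1/2}+h^j\|F^{(j)}\|_\infty\big\}.
$$

To prove this, approximate $F$ on a window of length $h$ by its Taylor polynomial $P$ of degree $j-1$. Equivalence of norms on polynomials gives $\sup|P|\le C_jh^{-1}\sup_I|\int_IP|$ on that window.

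Now let $\Psi$ be 1-periodic with $\|\Psi^{(s)}\|_\infty\le C$, Fourier coefficients $\hat\Psi_l$, and oscillation $\rho=\max\Psi-\min\Psi$. Then, for $j=1,2$ and all $J>0$,

$$
\|\Psi^{(j)}\|_\infty\le C\rho^{1-j/s},\qquad
\rho\le4\sum_{1\le l<J}|\hat\Psi_l|+C_1J^{-s}.\tag{9}
$$

The first bound is Kolmogorov's inequality. The second is Jackson's theorem applied to de la Vallée Poussin means. See DeVore and Lorentz (1993).

Write $\bar N_a=n^{-1}\sum_iN_{ia}$.

**Lemma 1.** *Let $\theta$ be the true parameter, and let $w$ be a deterministic function with $|w|\le1$. Under Condition A, each of the measures $\nu=wR_a^\theta$ and $\nu=w(\bar N_a-\alpha_a\,dt)$ satisfies*

$$
P(\|\nu\|_n>Mn^{-1/2})\le Ce^{-cM}.
$$

**Proof of Lemma 1.** Condition A gives $EN_i(I)^r\le(r-1)!\,L^r|I|$ for $r\ge2$. Take $M\ge2$ and $j_0=\lceil\log_2n\rceil$. Apply Bernstein's inequality and a union bound. Outside an event of probability at most $C\sum_j2^je^{-M(j+1)}\le Ce^{-M}$, every dyadic interval $I$ of length $2^{-j}$ with $j\le j_0$ satisfies

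$$
|\nu(I)|\le CM\left[\Big\{\frac{2^{-j}(j+1)}n\Big\}^{1/2}+\frac{j+1}n\right],
$$

and the same bound holds for $\bar N_a-\alpha_a\,dt$.

An arbitrary interval $I$ is a union of at most two dyadic intervals of each length $2^{-j}\le|I|$, $j\le j_0$, and two end pieces. Each end piece lies in a dyadic interval of level $j_0$. Since $|\nu|\le C(\bar N_a+dt)$, it contributes at most $CM\log n/n$. Summing gives

$$
|\nu(I)|\le CM\{n^{-1/2}\lambda(|I|)+n^{-1}\log^2n\}\le CMn^{-1/2}\lambda_n(|I|).\qquad\square
$$

The next three lemmas are deterministic. Take $\theta\in\Theta(b,\kappa)$ and any $\tilde\theta\in\Theta$. Put

$$
\psi=\tilde g\circ\varphi-\mathrm{id},\qquad
\tau=\|\tilde\gamma_1'-\gamma_1'\|_\infty,\qquad
w_k=(1+|k|\tau)\log(e+|k|).
$$

Then $\psi(0)=0$, and the first $s$ derivatives of $\psi$ are uniformly bounded. For a number $K\ge0$ with $K\kappa\le1$, assume

$$
\|e^{-2\pi\mathrm ik\gamma_1}(\tilde\mu_a-\mu_a)\|_n\le Mw_kn^{-1/2}\qquad\text{for all }a\text{ and }|k|\le K.\tag{10}
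$$

Constants may now depend on $M$.

We change the time variable to $u=\gamma_1(t)\in T=[u_0,u_1]$, where $u_1-u_0\ge4$. With $\delta=\gamma_2\circ\gamma_1^{-1}$, we have $f_{x,z}(u)=u+x\delta(u)+z$ and

$$
|\delta-b|+|\delta'|+|\delta''|\le C\kappa,\qquad\kappa/L^2\le|\delta'|\le1/(2m).\tag{11}
$$

Each range $f_{x,0}(T)$ has length at least 2, and the left endpoints for consecutive $x$ differ by at most 2. Hence $U_0=\bigcup_xf_{x,0}(T)$ is an interval. The interval $U=U_0+[0,1]$ contains $0$ and all the ranges $f_a(T)$.

Choose a smooth $\chi$ supported in $[u_0,u_0+2]$, with uniformly bounded derivatives up to order $s$, such that $\sum_{j\in\mathbb Z}\chi(u+j)=1$. Define

$$
\Psi(u)=\sum_{j\in\mathbb Z}\chi(u+j)\psi(u+j),\qquad
F(u)=\Psi\{u+\delta(u)\}+\Psi\{u-\delta(u)\}-2\Psi(u),
$$

the latter for $u\in T$. The function $\Psi$ is 1-periodic and bounded in $C^s$. Let $\rho$ be its oscillation. For a function $G$ of $u$, write

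$$
[G]=\max_{|k|\le K}\|e^{-2\pi\mathrm iku}G\|_n/w_k.
$$

**Lemma 2.** *Under (10), the functions $r_a=\tilde f_a-f_a-\psi(f_a)$ and $F$ on $T$, and $\psi-\Psi$ on $U$, satisfy*

$$
[r_a]+[F]+[\psi-\Psi]\le Cn^{-1/2}.
$$

*Moreover,*

$$
\sup_U|\psi|\le\rho+C\zeta_n,\qquad\tau\le C\{\rho^{1/2}+(\log n/n)^{1/5}\}.\tag{12}
$$

**Proof of Lemma 2.** We have the exact identity

$$
r_a=\tilde g(\tilde\mu_a)-\tilde g(\mu_a)=(\tilde\mu_a-\mu_a)\int_0^1\tilde g'\{\mu_a+y(\tilde\mu_a-\mu_a)\}\,dy.
$$

The integral is bounded and has a bounded derivative. So (10), (N1) and (N2) give $[r_a]\le Cn^{-1/2}$.

For $|k|\le K$, the factor $e^{2\pi\mathrm ikx\delta}$ has uniformly bounded variation. Therefore composition with $f_a$ or its inverse changes $[\,\cdot\,]$ by at most a constant factor.

Put $\Delta(u)=\psi(u+1)-\psi(u)$. Both parameters obey (2), so

$$
\Delta(f_{x,0})=r_{x,0}-r_{x,1},\qquad
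\psi(u+\delta)+\psi(u-\delta)-2\psi(u)=2r_{0,0}-r_{1,0}-r_{-1,0}.\tag{13}
$$

The first identity gives $[\Delta]\le Cn^{-1/2}$ on $U_0$. For $u\in U$,

$$
\psi(u)-\Psi(u)=\sum_j\chi(u+j)\{\psi(u)-\psi(u+j)\}.
$$

On the interval where $u\in U$ and $u+j\in[u_0,u_0+2]$, the difference in braces telescopes into boundedly many integer translates of $\Delta$, all evaluated in $U_0$. By (N1), $[\psi-\Psi]\le Cn^{-1/2}$. The second identity in (13) then gives $[F]\le Cn^{-1/2}$.

By (N3) with $j=s$, $\sup_U|\psi-\Psi|\le C\zeta_n$. Since $\psi(0)=0$, the first part of (12) follows.

By (N3) with $j=2$, $\|\tilde\mu_a-\mu_a\|_\infty\le C(\log n/n)^{2/5}$. As $\tilde\gamma_1-\gamma_1=\psi(\gamma_1)+r_{0,0}$, we obtain

$$
\|\tilde\gamma_1-\gamma_1\|_\infty\le C\{\rho+(\log n/n)^{2/5}\}.
$$

This difference is bounded in $C^2$, so its first derivative is at most a constant times the square root of its supremum. This proves the second part of (12). $\square$

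**Lemma 3.** *Put $\epsilon=n^{-1/2}+\kappa^s$. There is $c_0\in(0,1)$ such that, if (10) holds with $K=c_0\epsilon^{-1/s}$, then $\rho\le C\kappa^{-2}\epsilon$. If in addition $\kappa\le n^{-1/(2s)}$, then $\rho\le C\omega_n(b,\kappa)\log^2n$.*

**Proof of Lemma 3.** Note that $K\kappa\le c_0$ and $K\le n^{1/6}$. We first show that

$$
A:=\max_{1\le l\le K}D_l^2|\hat\Psi_l|/w_l\le C\epsilon,\tag{14}
$$

where an empty maximum is zero.

Let $\Psi_K$ be the Fourier sum of $\Psi$ over $|l|\le K$, and define $F_K$ from $\Psi_K$ as $F$ was defined from $\Psi$. Parseval's identity gives $\|F-F_K\|_{L^1(T)}\le CK^{-s}\le C\epsilon$. With $\sigma_l(d)=2\cos(2\pi ld)-2$,

$$
F_K(u)=\sum_{|l|\le K}\hat\Psi_l\,\sigma_l\{\delta(u)\}\,e^{2\pi\mathrm ilu}.
$$

If $\kappa=0$, then $\delta=b$. Taking Fourier coefficients over one period proves (14), by Lemma 2 and the bound $|\sigma_l(b)|\ge16\langle lb\rangle^2$.

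Now let $\kappa>0$ and put $v=(\delta-b)/\kappa$. Taylor expansion gives $F_K=\sum_{j\ge0}G_jv^j$, where $G_j$ is the trigonometric polynomial with coefficients

$$
\hat G_j(l)=\hat\Psi_l\,\kappa^j\sigma_l^{(j)}(b)/j!,\qquad|l|\le K.
$$

Let $A_j=\max_{|l|\le K}|\hat G_j(l)|/w_l$. For $1\le l\le K$ we have $l\kappa\le1$, $|\sigma_l(b)|\ge16\langle lb\rangle^2$, and $\sigma_l+(2\pi l)^{-2}\sigma_l''=-2$. These imply

$$
D_l^2\le C\{|\sigma_l(b)|+\kappa^2|\sigma_l''(b)|\}.
$$

Also, $\kappa^j|\sigma_l^{(j)}|\le2(2\pi l\kappa)^j$ for $j\ge3$, and $l\kappa\le D_l$. Hence

$$
A\le C(A_0+A_2),\qquad A_j\le\frac{2(2\pi)^j}{j!}\,c_0^{\,j-2}A\quad(j\ge3).\tag{15}
$$

By (11), $v$ is bounded in $C^2$ and $|v'|\ge L^{-2}$. For $u\in[u_0,u_0+2]$, the three numbers $v(u)$, $v(u+1)$, $v(u+2)$ are therefore uniformly separated. Inverting their Vandermonde matrix gives functions $q_{ri}$, bounded in $C^2$, such that

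$$
\sum_{i=0}^2q_{ri}(u)v(u+i)^j=I(j=r),\qquad j,r\in\{0,1,2\}.
$$

Since each $G_j$ is periodic,

$$
\chi(u)\sum_{i=0}^2q_{ri}(u)F_K(u+i)=\chi(u)G_r(u)+\sum_{j\ge3}p_{rj}(u)G_j(u),\tag{16}
$$

where $p_{rj}=\chi\sum_iq_{ri}\,v(\cdot+i)^j$ is compactly supported and $\|p_{rj}\|_{C^2}\le C^j$.

Integrate (16) against $e^{-2\pi\mathrm ilu}$ with $|l|\le K$. By Lemma 2 and (N1), the left side is at most $Cw_l\epsilon$ in modulus. Since the translates of $\chi$ sum to one, the right side equals

$$
\hat G_r(l)+\sum_{j\ge3}\sum_{|k|\le K}\hat G_j(k)\,\hat p_{rj}(l-k),
$$

where $\hat p(k)=\int p(u)e^{-2\pi\mathrm iku}du$.

As $\tau\le L$, we have $w_k\le Cw_l(1+|l-k|)^{5/4}$. The Cauchy–Schwarz inequality and Parseval's identity for the periodization of $p_{rj}$ give

$$
\sum_k(1+|k|)^{5/4}|\hat p_{rj}(k)|\le C\|p_{rj}\|_{C^2}.
$$

It follows that $A_r\le C\epsilon+\sum_{j\ge3}C^jA_j$ for $r\le2$. With (15), this gives $A\le C\epsilon+C'c_0A$, where $C'$ depends on neither $c_0$ nor $M$. Taking $c_0\le1/(2C')$ proves (14).

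We now bound $\rho$, assuming $\rho>0$. Take $J=(2C_1/\rho)^{1/s}$ in (9). If $J>K$, then $\rho\le CK^{-s}\le C\epsilon$. Both conclusions follow in this case, because $\kappa\le1$ and $\omega_n\ge n^{-1/2}$.

If $J\le K$, then (12) shows that, for $l<J$,

$$
l\tau\le C\{\rho^{1/2-1/s}+n^{1/6}(\log n/n)^{1/5}\}\le C.
$$

By (9) and (14),

$$
\rho\le C\epsilon\sum_{1\le l<J}\frac{\log(e+l)}{D_l^2}.\tag{17}
$$

Since $D_l\ge l\kappa$, we get $\rho\le C\kappa^{-2}\epsilon$.

For the second conclusion, note that $\epsilon\le2n^{-1/2}$. If $J>\omega_n^{-1/s}$, then $\rho\le C\omega_n$ by the definition of $J$. Otherwise $l^{-s}>\omega_n$ for every $l<J$, so (6) gives

$$
n^{-1/2}D_*^{-2}\le\omega_n,\qquad D_*=\min_{1\le l<J}D_l.
$$

Consider the planar points $(lb-j_l,\,l\kappa)$ for $1\le l<J$, where $j_l$ is an integer nearest to $lb$. Their $\ell^1$ norms are $D_l$, and their mutual distances are at least $D_*$. By comparing areas, at most $C(y/D_*)^2$ of them have norm at most $y$. The $j$th smallest $D_l$ is thus at least $cD_*j^{1/2}$, and $\sum_{l<J}D_l^{-2}\le CD_*^{-2}\log n$. Substitution in (17) completes the proof. $\square$

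**Lemma 4.** *If $\kappa>0$ and (10) holds for $k=0$, then*

$$
\rho\le C\{\log^4n/(n\kappa^5)\}^{s/(2s+1)}.
$$

**Proof of Lemma 4.** Suppose that

$$
|\Psi(u)-\Psi(u')|\le a_0+a_1|u-u'|^{1/2}\qquad\text{for all }u,u'.\tag{18}
$$

We claim that (18) remains true with $a_0+\|F\|_\infty$ and $(1-c\kappa^2)a_1$ in place of $a_0$ and $a_1$. By periodicity, it suffices to consider distinct $u,u'\in T$ with $|u-u'|\le1/2$. At both points, use

$$
\Psi(u)=\tfrac12\Psi\{u+\delta(u)\}+\tfrac12\Psi\{u-\delta(u)\}-\tfrac12F(u).
$$

The two pairs of new arguments are at distances $(1\pm\varsigma)|u-u'|$, where $\varsigma$ is the difference quotient of $\delta$. By (11), $\kappa/L^2\le|\varsigma|\le1/2$. The claim follows from

$$
\tfrac12\{(1+\varsigma)^{1/2}+(1-\varsigma)^{1/2}\}\le1-\varsigma^2/8.
$$

Initially (18) holds with $a_0=0$ and $a_1=C$. Put $\Lambda=\kappa^{-2}\log n$ and apply the claim $\lceil C\Lambda\rceil$ times. This gives

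$$
\rho\le C\Lambda\|F\|_\infty+C/n.
$$

By (9), $\|F''\|_\infty\le C\rho^{1-2/s}$. Lemma 2 and (N3) therefore yield, for $n^{-1/2}\le h\le1$,

$$
\rho\le C\Lambda\big[\{\log n/(nh)\}^{1/2}+h^2\rho^{1-2/s}\big]+C/n.
$$

We may assume $\rho\ge n^{-1/2}$ and $\Lambda\le n^{2/5}$, since otherwise the lemma is immediate. Choose $h=c\Lambda^{-1/2}\rho^{1/s}$ with $c$ small. This choice is admissible, because $h\ge cn^{-1/5-1/6}$. The last two terms are then absorbed by the left side, leaving

$$
\rho^{1+1/(2s)}\le C\Lambda^{5/4}(\log n/n)^{1/2}.
$$

This implies the stated bound. $\square$

**Proof of Theorem 1.** Give each subject one visit at a uniform time, and an independent uniform cell. At the visit, let $Y$ take the values $\pm B$ with mean $\mu_a(t)$. Condition A holds.

For two parameters $\theta$ and $\theta^\dagger$, the Kullback–Leibler divergence between the samples is at most $Cn\max_a\int(\mu_a-\mu_a^\dagger)^2dt$. If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two parameters, any estimator then has error at least $|\gamma(t_0)-\gamma^\dagger(t_0)|/2$ with probability at least $1/4$.

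(a) Let $k$ attain the maximum in (6). Since $D_1\le1$, we have $\omega_n\ge n^{-1/2}$, and hence $D_k\le1$. Take

$$
\varphi(u)=u,\qquad\gamma_1(t)=5(t-t_0)\pm\frac1{4k},\qquad\gamma_2(t)=b+\kappa t,
$$

with the plus sign if $t_0\ge1/2$ and the minus sign otherwise. This parameter lies in $\Theta(b,\kappa)$.

Let $b_k$ be a multiple of $1/k$ nearest to $b$, and put $d=\gamma_2-b_k$. Then $|d|\le D_k/k$ and $|d'|\le D_k/k$. With $\eta=c\,\omega_n$ and $H(u)=u+\eta\sin(2\pi ku)$, define

$$
\varphi^\dagger=H^{-1},\qquad\gamma_1^\dagger=H(\gamma_1),\qquad\gamma_2^\dagger=b_k+d\,H'(\gamma_1).\tag{19}
$$

Since $\eta k^s\le c$, both $H$ and $H^{-1}$ are within $Cc$ of the identity in $C^s$. Also $\|\gamma_2^\dagger-\gamma_2\|_{C^2}\le C\eta k^2D_k\le Cc$, and $H$ preserves signs. So $\theta^\dagger\in\Theta$ when $c$ is small.

The map $H$ commutes with translation by multiples of $1/k$. Therefore

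$$
H(f_a)-f_a^\dagger=H(\gamma_1+xd)-H(\gamma_1)-xd\,H'(\gamma_1).
$$

By Taylor's theorem and the Lipschitz property of $H^{-1}$,

$$
|\mu_a-\mu_a^\dagger|\le C\eta k^2d^2\le C\eta D_k^2\le Ccn^{-1/2}.\tag{20}
$$

For small $c$, it follows that $\theta^\dagger\in\Theta_n(b,\kappa)$ and that the divergence is at most $1/2$. Since $|\gamma_1^\dagger(t_0)-\gamma_1(t_0)|=\eta$, this gives the term $\omega_n$.

For the term $n^{-2/5}$, use the same base parameter with $k=1$. Add $ch^2V\{(t-t_0)/h\}$ to $\gamma_1$, where $h=n^{-1/5}$ and $V$ is a smooth, compactly supported function with $V(0)=1$. The new parameter stays in $\Theta(b,\kappa)$, and the divergence is at most $Cc^2$. The larger of the two separations proves (a).

(b) Let $k$ be the denominator of $b$, and use (19) with $\eta=c_b\min\{1,\kappa^{-2}n^{-1/2}\}$. Now $b_k=b$ and

$$
\gamma_2^\dagger=b+\kappa tH'(\gamma_1).
$$

For small $c_b$, the function $tH'(\gamma_1)$ is close to $t$ in $C^2$, so $\theta^\dagger\in\Theta(b,\kappa)$. The first inequality in (20) bounds the change in the means by $Ck^2\eta\kappa^2\le Ck^2c_bn^{-1/2}$. The rest of the argument is unchanged. $\square$

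**Proof of Theorem 2.** Let $\theta$ be the true parameter. Choose $\theta^*\in\Theta(b,\kappa)$ whose means are within $n^{-1/2}$ of the true means, and put $E_k=e^{-2\pi\mathrm ik\gamma_1^*}$.

Apply Lemma 1 with thresholds $M\log(e+|k|)$ and sum over $k$. Outside an event whose probability tends to zero uniformly as $M\to\infty$,

$$
\|E_kR_a^\theta\|_n+\|E_k(\bar N_a-\alpha_a\,dt)\|_n\le Mn^{-1/2}\log(e+|k|)\quad\text{for all }a,k.\tag{21}
$$

Work on the event (21), and let constants depend on $M$. We have $R_a^{\theta^*}=R_a^\theta+(\mu_a-\mu_a^*)\bar N_a$ and $\bar N_a(I)\le C\lambda_n(|I|)$. Hence $Q(\theta^*)\le Cn^{-1/2}$, and so $Q(\tilde\theta)\le Cn^{-1/2}$.

Define $\tau$ and $w_k$ for the pair $(\theta^*,\tilde\theta)$. The function $e^{2\pi\mathrm ik(\tilde\gamma_1-\gamma_1^*)}$ has variation at most $2\pi|k|\tau$. By (N1), $\|E_kR_a^{\tilde\theta}\|_n\le Cw_kn^{-1/2}$. Moreover,

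$$
(\tilde\mu_a-\mu_a^*)\alpha_a\,dt=R_a^{\theta^*}-R_a^{\tilde\theta}-(\tilde\mu_a-\mu_a^*)(\bar N_a-\alpha_a\,dt).\tag{22}
$$

Both $\tilde\mu_a-\mu_a^*$ and $1/\alpha_a$ are bounded and have bounded variation. Thus (21), (22) and (N1) prove (10) for the pair $(\theta^*,\tilde\theta)$ and all $k$.

The pair $(\theta^*,\theta)$ also satisfies (10), because its means differ by at most $n^{-1/2}$. Lemmas 2–4 therefore bound both $|\tilde g-g^*|$ and $|g-g^*|$ on the ranges of the curves $\mu_a^*$. All links are uniformly Lipschitz, so replacing $\mu_a^*$ by $\mu_a$ adds at most $Cn^{-1/2}$. Together with the trivial bound $\mathcal E_n\le C$, this proves (a) and (b).

For (c), put $h=n^{-1/5}$. The local design matrix in the basis $\{1,(t-t_0)/h\}$, divided by $nh$, has a uniformly positive definite mean. Since $EN_i(I)^2\le C|I|$, its entries have variance $O\{(nh)^{-1}\}$. The corresponding normalized residual sums have mean zero and the same variance bound. The error of linear approximation to $\mu_a$ is $O(h^2)$. Hence $\hat\mu_a(t_0)-\mu_a(t_0)=O_P(n^{-2/5})$, which gives the oracle rate.

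Finally, $\mu_a'\ge c$ and $t_0$ is interior. So $\hat\mu_a(t_0)$ lies in the range of $\mu_a$ with probability tending to one, and on that range $|\tilde g-g|\le\mathcal E_n$. $\square$

**Proof of Corollary 1.** If $s\ge15$, then $\vartheta=1/(2s)$ is smaller than $(s-2)/(25s)$, and the interval in (7) is empty. We may therefore assume (7) in parts (a)–(c).

If $\kappa\le n^{-1/(2s)}$, then $\kappa^s\le n^{-1/2}$, and Theorem 2 gives

$$
\mathcal E_n=O_P\big[\zeta_n+\min\{1,\ \kappa^{-2}n^{-1/2},\ \omega_n\log^2n\}\big].
$$

If $\kappa\ge n^{-\vartheta}$, the last bound in Theorem 2(a) gives $\mathcal E_n=o_P(n^{-2/5})$, since $(1-5\vartheta)s/(2s+1)>2/5$. Theorem 2(c) now gives the upper bounds and the oracle property. The lower bounds come from Theorem 1, with $b=0$ for part (a).

In (d), necessity follows from Theorem 1(b). For sufficiency, use Theorem 2(a). If $\kappa\le n^{-1/10}$ and $n\kappa^4\to\infty$, then $\kappa^{-2}n^{-1/2}+\kappa^{s-2}\to0$. If $\kappa>n^{-1/10}$, then $\log^4n/(n\kappa^5)\to0$. $\square$

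**Proof of Theorem 3.** Under $\Theta(0)$, we have $S_n\le n^{1/2}Q(\theta)=O_P(1)$ by (21).

Now let $\theta\in\Theta(\kappa)$. Suppose that (21) holds with $\theta^*=\theta$, and that $S_n\le M$. Then some $\theta^\circ\in\Theta(0)$, with constant dose effect $b^\circ$, satisfies $Q(\theta^\circ)\le(M+1)n^{-1/2}$. The argument based on (22), with $k=0$, gives $\|\mu_a-\mu_a^\circ\|_n\le Cn^{-1/2}$.

Apply Lemma 2 to the pair $(\theta^\circ,\theta)$ with $K=0$. In the variable $u=\gamma_1^\circ(t)$,

$$
\big\|\gamma_2-b^\circ-\{\Psi(u+b^\circ)-\Psi(u)\}\big\|_n\le Cn^{-1/2}.
$$

The term in braces integrates to zero over any period. So the integrals of $\gamma_2-b^\circ$ over $[u_0,u_0+1]$ and $[u_0+1,u_0+2]$ are both $O(n^{-1/2})$. By (3), these integrals differ by at least $\kappa/L^2$. Hence $\kappa\le Cn^{-1/2}$, with $C$ depending on $M$.

If $n^{1/2}\kappa\to\infty$, this is impossible for large $n$. Since $M$ is arbitrary, $S_n\to\infty$ in probability. $\square$

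## References

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Diaconis, P. and Freedman, D. (1999). Iterated random functions. *SIAM Review*, **41**, 45–76.

Doeblin, W. and Fortet, R. (1937). Sur des chaînes à liaisons complètes. *Bulletin de la Société Mathématique de France*, **65**, 132–148.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *The Annals of Statistics*, **29**, 124–152.

Horowitz, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica*, **69**, 499–513.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *The Annals of Statistics*, **35**, 2589–2619.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *The Annals of Statistics*, **32**, 1781–1804.

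Levine, M. V. (1970). Transformations that render curves parallel. *Journal of Mathematical Psychology*, **7**, 410–443.

Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika*, **80**, 557–572.

Sun, Y., Sun, L. and Zhou, J. (2013). Profile local linear estimation of generalized semiparametric regression model for longitudinal data. *Lifetime Data Analysis*, **19**, 317–349.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Zhang, W., Li, D. and Xia, Y. (2015). Estimation in generalised varying-coefficient models with unspecified link functions. *Journal of Econometrics*, **187**, 238–255.
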